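# How Many Repetitions Does LiSSA Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LiSSA algorithm of Agarwal, Bullins and Hazan approximates a Newton step by averaging $S_1$ independent runs of a stochastic Neumann series. Its analysis takes $S_1$ of order $\kappa^2$, where $\kappa$ is the condition number, and its authors conjectured that a constant suffices. We settle this conjecture. For their convergence theorem it is false: in dimension $d$, with failure probability $\delta$, the right number is $\Theta(\min\{d,\kappa\}+\log(1/\delta))$. Below a constant fraction of $\min\{d,\kappa\}$, there is a regularized generalized linear model on which LiSSA leaves the warm start region and never returns. At the right number, LiSSA uses the fewest Hessian samples of any estimator, up to a constant. For their running time bound the conjecture is true once the warm start is tightened by a factor of order $\sqrt\kappa$, and this factor is necessary in high dimension. Two repetitions then suffice, and one does not.

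## 1 Introduction

Stochastic second-order methods replace the Hessian in Newton's method by random samples. LiSSA [ABH17] does so without forming a matrix, and for a generalized linear model (GLM) it spends $O(d)$ time per sample. Its estimator is also widely used to compute influence functions [KL17].

The problem is to minimize $f(x)=\frac1m\sum_{i=1}^m f_i(x)$ over $\mathbb R^d$. At a point $x$, let $g=\nabla f(x)$ and $H=\nabla^2f(x)$, so that the Newton step is $y=H^{-1}g$. LiSSA draws $H_1,H_2,\dots$ independently and uniformly from the matrices $\nabla^2f_i(x)$ and runs the *chain*
$$X_0=g,\qquad X_j=g+(I-H_j)X_{j-1}\quad(1\le j\le S_2).\tag{1}$$
It averages $S_1$ independent copies of $X_{S_2}$ into an estimate $\hat y$ and moves to $x^+=x-\hat y$.

Let $M$ be the Lipschitz constant of the Hessian. Theorem 3.3 of [ABH17] shows that, within distance $1/(4\kappa M)$ of the minimizer $x^*$, a step halves the distance to $x^*$ with probability $1-\delta$. It takes $S_2\ge2\kappa\ln(4\kappa)$ and $S_1$ of order $\kappa^2\log(d/\delta)$. Since $S_1=1$ worked in their experiments, Agarwal, Bullins and Hazan conjectured that $S_1=O(1)$ is enough. This would reduce the cost of a step from $\tilde O((m+\kappa^3)d)$ to $\tilde O((m+\kappa)d)$.

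The conjecture can be read as a claim about the halving guarantee or as a claim about the running time. The two readings have different answers. Throughout, $\bar d=\min\{d,\kappa\}$.

*The halving guarantee*: A constant is not enough, and too few repetitions can destroy convergence altogether.

**Theorem 1.1 (Informal).** *The halving guarantee needs exactly $S_1=\Theta(\bar d+\log(1/\delta))$ repetitions. If $S_1\le c\bar d$, there are an $\ell_2$-regularized GLM and a point within $1/(4\kappa M)$ of $x^*$ from which, with probability $0.9$, LiSSA never converges.*

The precise statements are Theorems 3.1 and 4.1. From the same starting point, Newton's method reaches $x^*$ in one step.

*Other estimators*: No other use of the Hessian samples avoids this cost.

**Theorem 1.2 (Informal).** *Estimating $H^{-1}g$ to relative Euclidean error $1/2$ takes $\Omega(\kappa(\bar d+\log(1/\delta)))$ Hessian samples, even with unlimited computation. LiSSA attains this bound.*

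The lower bound is Theorem 5.1.

*The running time*: Repetitions can be traded for a better warm start.

**Theorem 1.3 (Informal).** *For $2\le S_1\le\kappa\le d$, the worst-case radius of convergence of LiSSA is $\Theta(\sqrt{S_1}/(\kappa^{3/2}M))$. In every dimension, from this radius, $S_1=2$ solves GLMs to accuracy $\varepsilon$ in time $\tilde O((m+\kappa)d\log(1/\varepsilon))$. With $S_1=1$, halving the error of a least squares problem can take $\Omega(\kappa)$ steps.*

This combines Theorems 4.1, 6.1 and 6.3.

### 1.1 Overview of Techniques

*Concentration*: The noise of a chain has variance $O(\|y\|^2)$ in each direction and total variance $O(\bar d\|y\|^2)$. The reason is that a sample can inject noise into a direction only to the extent that it also contracts that direction. We turn this into two exponential moment bounds, one for projections and one for the norm. Together they make $\bar d$ and $\log(1/\delta)$ add instead of multiply.

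*Divergence*: In our example the initial error lies in one direction of high curvature. The first step scatters it over about $\bar d$ directions of low curvature, which lengthens it by a factor of order $\sqrt{\bar d/S_1}$. Because the noise is small in each fixed direction, we use many examples with an asymmetric loss to detect its length. At the second step these examples push a further coordinate into a stable oscillation.

*Two repetitions*: In the norm given by $H$, the mean squared noise of one chain is at most $1-1/\kappa$ times the squared length of the step. Two chains therefore contract by a constant factor. For isotropic data the bound is tight and the length of the noise concentrates, so one chain makes almost no progress.

### 1.2 Comparison with Related Work

| Quantity | Previous bound | This paper |
|---|---|---|
| Repetitions for halving from radius $1/(4\kappa M)$ | $O(\kappa^2\log\frac d\delta)$ [ABH17] | $\Theta(\bar d+\log\frac1\delta)$ |
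| Hessian samples, any estimator | $O(\kappa^2\log\frac d\delta)$ [RM19] | $\Theta(\kappa(\bar d+\log\frac1\delta))$ |
| Radius of convergence, $2\le S_1\le\kappa\le d$ | none | $\Theta(\sqrt{S_1}/(\kappa^{3/2}M))$ |
| Repetitions for a local rate independent of $\kappa$ | $O(\kappa^2\log\frac d\delta)$ [ABH17] | exactly $2$ |

*Sub-sampled Newton Methods*: Inverting an average of about $\kappa^2$ sampled Hessians gives a constant local rate in the Euclidean norm [RM19, BBN19]. Fewer samples suffice when progress is measured in a norm given by the Hessian [YLZ17]. Theorem 5.1 shows that this difference is inherent.

*Variants of LiSSA*: Mutný [Mut16] analyzes a modified method that does not average. Klochkov and Liu [KL24] view the chain as stochastic gradient descent and study its step size and batch size. Neither work determines $S_1$ for the original algorithm.

*First-Order Methods*: The chain (1) is the inner loop of SVRG [JZ13] on the quadratic model, so contraction in the Hessian norm is to be expected at small step sizes; see also [Der22]. Our Lemma 6.2 is a standard covariance calculation from the analysis of least squares [DB15, JKK+17]. What is new in Section 6 is the sharp radius and the separation between one repetition and two.

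*Lower Bounds*: Arjevani and Shamir [AS17] bound the total oracle complexity of a class of second-order methods containing LiSSA. Their bound is compatible with $S_1=1$. We know of no earlier lower bound on $S_1$.

### 1.3 Discussion and Open Questions

The results are consistent with the experiments in [ABH17]. If every component Hessian is at most $\eta I$, Lemma 6.2 bounds the relative mean squared noise of a chain by $\eta/(2-\eta)$. For logistic regression on unit vectors, $\eta$ is about $1/4$ and this ratio is about $1/7$. The stalling example for $S_1=1$ is unregularized and has $\eta=1$. The divergence example, in contrast, has a small constant $\eta$.

The divergence example uses two losses, a worst-case point of the warm start region, and large absolute constants. We do not know whether it has an analogue for the logistic loss. Our bounds on $S_1$ are tight in every dimension, but our bounds on the radius match only when $d=\Omega(\kappa)$.

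### 1.4 Organization of the Paper

Section 2 fixes the assumptions and decomposes the error of a chain. Section 3 gives the sharp number of repetitions, and Section 4 gives the divergence example. Section 5 treats arbitrary estimators. Section 6 treats constant $S_1$. Two moment calculations are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $\lambda=1/\kappa$. The letters $c,C$ denote positive absolute constants. The iterates of LiSSA are $x_1,x_2,\dots$.

*Assumptions*: Let $\kappa\ge2$. The class $\mathcal F(d,\kappa,M)$ consists of the finite averages of $C^2$ functions on $\mathbb R^d$ such that, everywhere,
$$0\preceq\nabla^2f_i\preceq I,\qquad\nabla^2f\succeq\lambda I,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|.$$
The proof in [ABH17] uses these inequalities with $\kappa=\hat\kappa_l$, and also needs each $f_i$ to be strongly convex. Our upper bounds do not need this.

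We call $f$ a *regularized GLM* if $f_i(x)=l_i(\langle v_i,x\rangle)+\frac\lambda2\|x\|^2$, where the convex loss $l_i$ is determined by the label. For regularized GLMs in $\mathcal F(d,\kappa,M)$, all condition numbers defined in [ABH17] are at most $\kappa$.

The Lipschitz condition gives the usual estimate
$$\|H(x-x^*)-g\|\le\tfrac M2\|x-x^*\|^2.\tag2$$

*The Error of a Chain*: Put $\xi_j=(H-H_j)y$. Then $X_j-y=R_j+N_j$, where
$$R_0=(H-I)y,\quad R_j=(I-H_j)R_{j-1},\qquad N_0=0,\quad N_j=(I-H_j)N_{j-1}+\xi_j.$$
Both $\xi_j$ and $N_j$ have mean zero. Since $0\preceq H_j\preceq I$, every fixed $v$ satisfies
$$\|H_jv\|^2\le v^\top H_jv,\qquad\|(I-H_j)v\|^2\le\|v\|^2-v^\top H_jv.\tag3$$
It follows that
$$\|\xi_j\|\le\|y\|,\qquad\mathbf E\langle v,\xi_j\rangle^2\le\mathbf E\langle H_jv,y\rangle^2\le\|y\|^2\,v^\top Hv,\tag4$$
$$\|R_j\|\le\|y\|,\qquad\mathbf E\|R_j\|^2\le e^{-j/\kappa}\|y\|^2.\tag5$$

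*Four-wise Independence*: There is a multiset $\mathcal D_n\subseteq\{\pm1\}^n$ of size $O(n^2)$ whose uniform element $\sigma$ has four-wise independent unbiased coordinates [ABI86]. We take it closed under negation. Thus $\mathbf E\sigma\sigma^\top=I$ and $\mathbf E\langle\sigma,z\rangle^4\le3\|z\|^4$.

## 3 The Sharp Number of Repetitions

### 3.1 Main Theorem

Say that $(S_1,S_2)$ *halves on $f$* if, whenever $\|x-x^*\|\le1/(4\kappa M)$, we have $\|x^+-x^*\|\le\frac12\|x-x^*\|$ with probability at least $1-\delta$.

**Theorem 3.1.** *Let $0<\delta\le1/4$.*

*(a) If $S_1\ge C(\bar d+\ln(1/\delta))$ and $S_2\ge5\kappa$, then $(S_1,S_2)$ halves on every $f\in\mathcal F(d,\kappa,M)$.*

*(b) If $\kappa\ge C$ and $(S_1,S_2)$ halves on every regularized GLM in $\mathcal F(d,\kappa,M)$, then $S_1\ge c(\bar d+\ln(1/\delta))$ and $S_2\ge\kappa/4$.*

Part (b) is proved in Section 4.3. Part (a) rests on the following lemma.

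**Lemma 3.2.** *Let $\varepsilon,\delta\in(0,1/2]$. If $S_1\ge C\varepsilon^{-2}(\bar d+\ln(1/\delta))$ and $S_2\ge2\kappa\ln(4/\varepsilon)$, then $\|\hat y-y\|\le\varepsilon\|y\|$ with probability at least $1-\delta$.*

*Proof of Theorem 3.1(a).* Let $r=\|x-x^*\|$. By (2), $\|x-y-x^*\|\le\kappa Mr^2/2\le r/8$, so $\|y\|\le9r/8$. Lemma 3.2 with $\varepsilon=1/3$ gives $\|\hat y-y\|\le3r/8$. The two errors sum to at most $r/2$. ∎

### 3.2 Concentration of the Estimator

We use two bounds on a single chain. Both hold for every $j$, with $\|y\|=1$.

**Lemma 3.3.** *If $\|w\|\le1/4$, then $\mathbf E e^{\langle w,N_j\rangle}\le e^{4\|w\|^2}$.*

**Lemma 3.4.** *The variable $\psi=\min\{\|N_j\|^2/\kappa,\ \|N_j\|\}$ satisfies $\mathbf Ee^{\psi/96}\le14$.*

*Proof of Lemma 3.2.* Scale so that $\|y\|=1$. By (5) and Hoeffding's inequality, the average of the $S_1$ copies of $\|R_{S_2}\|$ is at most $\varepsilon/2$, except with probability $e^{-\varepsilon^2S_1/8}$. Let $Z$ be the sum of the $S_1$ copies of $N=N_{S_2}$. We bound $\Pr(\|Z\|>\varepsilon S_1/2)$ in two ways.

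First take a $1/2$-net of the unit sphere with at most $5^d$ points. If $\|Z\|>\varepsilon S_1/2$, some net point $w$ has $\langle w,Z\rangle>\varepsilon S_1/4$. Lemma 3.3 applied to $\varepsilon w/32$ and a union bound give
$$\Pr(\|Z\|>\varepsilon S_1/2)\le5^de^{-\varepsilon^2S_1/256}.$$
This suffices when $\bar d=d$.

Now let $\bar d=\kappa$, so that $S_1\ge\kappa$. Put $\rho=\varepsilon S_1/4$ and $\phi(z)=(\rho^2+\|z\|^2)^{1/2}$. The function $\phi$ is $1$-Lipschitz and $\nabla^2\phi\preceq I/\rho$, so
$$\phi(z+N)-\phi(z)\le\langle\nabla\phi(z),N\rangle+\min\{\|N\|^2/(2\rho),\,2\|N\|\}.$$
Let $\theta=\varepsilon/800$. By Cauchy–Schwarz and Lemma 3.3,
$$\mathbf Ee^{\theta(\phi(z+N)-\phi(z))}\le e^{8\theta^2}(\mathbf Ee^U)^{1/2},\qquad U=\tfrac1{200}\min\{\|N\|^2/S_1,\ \varepsilon\|N\|\}.$$
We have both $U\le\psi/200$ and $U\le(\kappa/S_1)(\psi+\psi^2)$. Lemma 3.4 therefore gives
$$\mathbf Ee^U\le1+\mathbf E[Ue^U]\le1+O(\kappa/S_1).$$
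Adding the copies of $N$ one at a time, we get $\mathbf Ee^{\theta(\phi(Z)-\rho)}\le\exp(8\theta^2S_1+O(\kappa))$. If $\|Z\|>2\rho$, then $\phi(Z)-\rho>\rho$. Hence
$$\Pr(\|Z\|>\varepsilon S_1/2)\le\exp\big(-\varepsilon^2S_1/4000+O(\kappa)\big),$$
which completes the proof. ∎

*Proof of Lemma 3.3.* We use induction on $j$, the case $j=0$ being trivial. Write
$$\langle w,N_j\rangle=\langle(I-H_j)w,N_{j-1}\rangle+\langle w,\xi_j\rangle,$$
and let $A=w^\top H_jw\le1/16$. Condition on $H_j$ and apply the induction hypothesis together with (3). This gives
$$\mathbf Ee^{\langle w,N_j\rangle}\le e^{4\|w\|^2}\,\mathbf Ee^T,\qquad T=\langle w,\xi_j\rangle-4A.$$
Here $|T|\le1/2$ and $\mathbf ET=-4\mathbf EA$. By (4), $\mathbf ET^2\le2\mathbf EA+32\mathbf EA^2\le4\mathbf EA$. So $\mathbf Ee^T\le1+\mathbf ET+\mathbf ET^2\le1$. ∎

Lemma 3.4 is proved in Appendix A.1.

## 4 Divergence from a Warm Start

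**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all $d,\kappa$ with $\bar d\ge C$ and all $M>0$, there is a regularized GLM $f\in\mathcal F(d,\kappa,M)$ such that, for all $1\le S_1\le\bar d$ and $S_2\ge C\kappa$, some starting point with*
$$\|x_1-x^*\|\le C\sqrt{\frac{S_1}{\bar d}}\cdot\frac1{\kappa M}$$
*satisfies*
$$\Pr\Big(\|x_t-x^*\|\ge\frac1{\kappa M}\ \text{ for all }t\ge3\Big)\ge0.9.$$
*One exact Newton step from $x_1$ reaches $x^*$.*

When $S_1\le\bar d/(16C^2)$, the point $x_1$ lies in the warm start region of [ABH17].

### 4.1 Construction

We use three constants, chosen in this order: $\gamma$ small, $L$ large, and $\nu$ small. The constant $C$ of the theorem is chosen last. In this section, $O(\cdot)$, $\Omega(\cdot)$ and numbered constants do not depend on $\gamma,L,\nu$.

Set
$$n=\min\{d-2,\lfloor\nu\kappa/2\rfloor\},\qquad q=\lfloor\nu\kappa/n\rfloor\ge2.$$
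For large $\bar d$ we have $n\ge\nu\bar d/4$, $\ \nu/2\le\lambda nq\le\nu$, and $\lambda(n+1)\le\nu$. Write $x=(a,z,s)\in\mathbb R\times\mathbb R^n\times\mathbb R$. Any remaining coordinates appear only in the regularizer and stay zero.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define a convex loss by
$$\ell(0)=0,\qquad\ell'(t)=90\chi(t)-10\chi(-t).$$
This is a smoothed quantile loss that is flat near zero. Its second derivative vanishes unless $1<|t|<2$.

Each $f_i$ is $\frac\lambda2\|x\|^2$ plus one of the following terms.

- For a fraction $1/q$ of the examples, the term is $\frac{\lambda q}2\langle u,x\rangle^2$, with $u$ spread evenly over the $2n$ vectors $\sqrt n\,(1,\pm e_k,0)$.
- For half of the examples, it is $2\lambda\,\ell(\langle w,x\rangle)$, with $w=(0,\gamma\sigma,1)$ and $\sigma$ spread evenly over $\mathcal D_n$.
- For the remaining examples, it is zero.

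This takes $m=O(\kappa n^2)$ examples. With $D=\operatorname{diag}(n+1,\,2I_n,\,1)$,
$$f(x)=\lambda\Big(\tfrac12\|x\|_D^2+\mathbf E_w\,\ell(\langle w,x\rangle)\Big),\qquad x^*=0.$$
For every $v$,
$$\mathbf E_w\langle w,v\rangle^2\le\|v\|^2,\qquad\mathbf E_w\langle w,v\rangle^4\le3\|v\|^4.\tag6$$

Each component Hessian lies between $\lambda I$ and $O(\nu)I\preceq I$. By (6), $\nabla^2f$ is $M$-Lipschitz with $M=C_0\lambda$ for some $C_0\ge1$, so $1/(\kappa M)=1/C_0$. Other values of $M$ are obtained by replacing $f_i(x)$ with $\tau^2f_i(x/\tau)$, which only rescales the iterates.

We need some notation for a step from $x$. Let $\Gamma=I-\lambda D$, and let $[x]=((n+1)a^2+2\|z\|^2)^{1/2}$, so that $\|x\|_D^2=[x]^2+s^2$. Put
$$b=\mathbf E_w[\ell'(\langle w,x\rangle)\,w],\qquad\bar y=x+D^{-1}b,\qquad\pi(x)=\Pr_w\big(1<|\langle w,x\rangle|<2\big).$$
Then $\|b\|\le90$ and $g=\lambda D\bar y$.

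### 4.2 Analysis

The first lemma says that a step is nearly deterministic when few examples lie in the curved part of $\ell$. The second describes the first step.

**Lemma 4.2.** *There are $c_1,C_1$ such that, if $\nu\le c_1$, $\pi(x)\le c_1$ and $|s|\le100$, then*
$$x^+=-D^{-1}b+\Gamma^{S_2+1}\bar y-\Delta,\qquad(\mathbf E\|\Delta\|_D^2)^{1/2}\le C_1\big(\sqrt\nu\,[\bar y]+\pi(x)^{1/4}\big).$$

**Lemma 4.3.** *Let $x^\circ=((n+1)^{-1/2},0,0)$. There are $c_2,C_2$ such that the following holds when $\nu$ is small, $\bar d$ is large in terms of $\nu$, $S_1\le\bar d$ and $S_2\ge\kappa/4$. A step from $\alpha x^\circ$ lands at $\alpha\zeta$, where $\zeta_s=0$ and the law of $\zeta$ does not depend on $\alpha$. With probability at least $0.98$,*
$$c_2\sqrt{\nu/S_1}\le\|\zeta_z\|\le\|\zeta\|_D\le C_2\sqrt{\nu/S_1}.$$

*Proof of Theorem 4.1.* Define the trap
$$\mathcal T=\{x:\ [x]\le1,\ 4\le|s|\le100\}.$$
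Its points have norm at least $4>1/(\kappa M)$. We show that $x_3\in\mathcal T$ and that the iterates then stay in $\mathcal T$.

*The first step.* Let $\alpha_0=\frac6{\gamma c_2}\sqrt{S_1/\nu}$. The events $1<2^k\alpha_0|\langle w,\zeta\rangle|<2$, for $0\le k<L$, are disjoint. So some $\alpha=2^k\alpha_0$ has $\mathbf E\,\pi(\alpha\zeta)\le1/L$.

Take $x_1=\alpha x^\circ$. Since $n\ge\nu\bar d/4$, its norm obeys the stated bound. At $x_1$ we have $H=\lambda D$ and $g=\lambda Dx_1$, so Newton's method moves to $0$. By Lemma 4.3 and Markov's inequality, with probability at least $0.97$ the point $x_2=(a,z,0)$ satisfies
$$\gamma\|z\|\ge6,\qquad\pi(x_2)\le100/L,\qquad\|\bar y\|_D\le K:=\frac{6\cdot2^LC_2}{\gamma c_2}+90.$$

*The second step.* Fix such an $x_2$ and let $T=\gamma\langle\sigma,z\rangle$. This variable is symmetric, with $\mathbf ET^2\ge36$. The Paley–Zygmund inequality gives $\Pr(|T|\ge2)\ge(8/9)^2/3>1/4$. Hence
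$$b_s=80\,\mathbf E\chi(T)\in[10,80],\qquad\|b_z\|\le90\gamma.$$
By Lemma 4.2, $x_3=(0,0,-b_s)+\Xi$, where
$$(\mathbf E\|\Xi\|_D^2)^{1/2}\le90\gamma+Ke^{-S_2/\kappa}+C_1\big(K\sqrt\nu+(100/L)^{1/4}\big).$$
Since $K$ depends only on $\gamma$ and $L$, the order of our choices lets us make this at most $1/10$. Then $\|\Xi\|_D\le1$, and hence $x_3\in\mathcal T$, with probability at least $0.99$.

*Later steps.* Let $x\in\mathcal T$ and $r=[x]\le1$. Unless $\gamma|\langle\sigma,z\rangle|>2$, the numbers $\langle w,x\rangle$ and $s$ lie on the same linear piece of $\ell$. By the fourth moment bound, the exception has probability at most $(\gamma r)^4$. Therefore $\pi(x)\le(\gamma r)^4$, and by (6),
$$b=(0,0,\ell'(s))+b',\qquad\|b'\|\le100\gamma^2r.$$
It follows that $\bar y=(0,0,s+\ell'(s))+y'$ with $\|y'\|_D\le2r$. Lemma 4.2 now gives $x^+=(0,0,s')+\Xi$, where
$$s'=-\ell'(s)+(1-\lambda)^{S_2+1}(s+\ell'(s)),$$
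$$(\mathbf E\|\Xi\|_D^2)^{1/2}\le\big(100\gamma^2+2e^{-S_2/\kappa}+2C_1\sqrt\nu+C_1\gamma\big)r\le r/20.$$

Because $\ell'(s)\in\{90,-10\}$, we have $9\le|s'|\le91$. Also $[x^+]\le\|\Xi\|_D$, so $x^+\in\mathcal T$ whenever $\|\Xi\|_D\le1$. Consider the $k$th step after $x_3$. By induction, the expectation of $\|\Xi\|_D^2$ on the event of no earlier exit is at most $400^{-k}$. The probability of ever leaving $\mathcal T$ is therefore at most $\sum_{k\ge1}400^{-k}<0.01$.

The three failure probabilities sum to less than $0.1$. ∎

It remains to prove the two lemmas.

*Proof of Lemma 4.2.* Write $\pi=\pi(x)$ and define the seminorm
$$\omega(v)=\big(\mathbf E_w[\langle w,v\rangle^2\,\mathbf 1\{1<|\langle w,x\rangle|<2\}]\big)^{1/2}.$$
By (6), $\omega(v)\le(3\pi)^{1/4}\|v\|$. The Hessian is $H=\lambda(D+B)$, where $B=\mathbf E_w[\ell''(\langle w,x\rangle)ww^\top]$. For fixed $v$,
$$\|Bv\|=O(\omega(v)),\qquad\mathbf E\|(H-H_j)v\|^2\le\mathbf E\|(H_j-\lambda I)v\|^2\le2\lambda\nu[v]^2+O(\lambda\nu)\,\omega(v)^2.\tag7$$
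The last bound uses $\|u\|^2=2n$, $\ \mathbf E_u\langle u,v\rangle^2\le[v]^2$ and $\|w\|^2\le n+1$.

Replacing every $H_j$ in (1) by $\lambda D$ gives the deterministic chain $\bar X_j=(I-\Gamma^{j+1})\bar y$. Clearly $[\bar X_j]\le[\bar y]$.

We also have $\omega(\bar X_j)=O(\pi^{1/4})$. Indeed, $I-\Gamma^{j+1}$ multiplies $z$ and $s$ by some $\beta,\beta'\in[0,1]$. Thus
$$\langle w,(I-\Gamma^{j+1})x\rangle=\beta\langle w,x\rangle+(\beta'-\beta)s,$$
which has absolute value at most $102$ on the event defining $\omega$. The remaining part of $\bar X_j$ has norm at most $90$.

The difference $\Delta_j=X_j-\bar X_j$ equals
$$\Delta_j=\sum_{i=1}^j\Gamma^{j-i}(H-H_i)X_{i-1}-\lambda\sum_{i=1}^j\Gamma^{j-i}BX_{i-1}.\tag8$$
For any martingale differences $\mu_i$, summing a geometric series in each of the three blocks of $D$ gives
$$\mathbf E\Big\|\sum_{i\le j}\Gamma^{j-i}\mu_i\Big\|_D^2\le3\kappa\max_i\mathbf E\|\mu_i\|^2.\tag9$$
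This applies to the first sum in (8). For the second, $Bv$ has no $a$-component, so $\|\Gamma^kBv\|_D\le\sqrt2(1-\lambda)^k\|Bv\|$.

Let $V=\max_{j\le S_2}(\mathbf E\|\Delta_j\|_D^2)^{1/2}$. Substitute $X_{i-1}=\bar X_{i-1}+\Delta_{i-1}$ and use (7). We obtain
$$V\le O(\sqrt\nu)([\bar y]+V)+O(\pi^{1/4})(1+V).$$
For small $c_1$ this gives $V\le C_1(\sqrt\nu[\bar y]+\pi^{1/4})$. Finally, $x-\bar X_{S_2}=-D^{-1}b+\Gamma^{S_2+1}\bar y$, and $\Delta$ is an average of copies of $\Delta_{S_2}$. ∎

*Proof of Lemma 4.3.* At $\alpha x^\circ$ every $\langle w,x\rangle$ is zero. So $b=0$, $B=0$, and the sampled Hessians do not depend on $\alpha$. The step is therefore linear in $\alpha$ and keeps $s=0$. Take $\alpha=1$, so that $\zeta=\Gamma^{S_2+1}x^\circ-\Delta$.

By (8), $\Delta_{S_2}$ has mean zero, and the previous proof gives $V\le C_1\sqrt\nu$. Hence $\mathbf E\|\Delta\|_D^2\le C_1^2\nu/S_1$. Also $\|\Gamma^{S_2+1}x^\circ\|_D\le e^{-n/4}\le\sqrt{\nu/S_1}$ for large $\bar d$. Markov's inequality gives the upper bound with probability $0.99$.

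For the lower bound, substitute $X_{i-1}=\bar X_{i-1}+\Delta_{i-1}$ in (8) and average over the chains. This splits $\Delta$ as $F+F'$, where $F$ comes from the terms $\bar X_{i-1}$. Each chain's contribution to $F'$ has mean zero, so (7) and (9) give
$$\mathbf E\|F'\|^2\le6\nu V^2/S_1=O(\nu^2/S_1).$$

The $z$-part of $F$ is a sum $\sum_kp_k\eta_k$ over all steps of all chains. The $\eta_k$ are independent, equal to $0$ with probability $1-1/q$ and otherwise uniform on $\{\pm e_1,\dots,\pm e_n\}$. The coefficient at step $i$ of a chain is
$$p_k=\frac{\lambda nq}{S_1\sqrt{n+1}}\,(1-2\lambda)^{S_2-i}\big(1-(1-\lambda(n+1))^i\big).$$
It is always at most $\nu/(S_1\sqrt n)$. In the last $\lceil\kappa/8\rceil$ steps of each chain it is $\Omega(\nu/(S_1\sqrt n))$. Since $\kappa/(nq)\ge1/\nu$,
$$v:=\mathbf E\|F_z\|^2=\frac1q\sum_kp_k^2=\Omega(\nu/S_1).$$

Expand $\|F_z\|^2$ into the terms $p_k^2\|\eta_k\|^2$ and $2p_kp_l\langle\eta_k,\eta_l\rangle$ with $k<l$. These are uncorrelated, by independence and sign symmetry. So
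$$\operatorname{Var}\|F_z\|^2\le v\max_kp_k^2+2v^2/n=O(v^2/n).$$
Except with probability $O(1/n+\nu)\le0.01$, we thus have $\|F_z\|\ge\sqrt v/2$ and $\|F'\|\le\sqrt v/4$. In that case $\|\zeta_z\|\ge\sqrt v/4$. ∎

### 4.3 Proof of Theorem 3.1(b)

On $f(x)=\frac\lambda2\|x\|^2$, a step multiplies $x$ by $(1-\lambda)^{S_2+1}$. Halving forces $S_2+1\ge\kappa/2$, so $S_2\ge\kappa/4$.

Suppose $\bar d$ is large and $S_1\le\bar d$. By Lemma 4.3, a step from $\alpha x^\circ$ multiplies the distance to $x^*$ by at least $c_2\sqrt{\nu n/S_1}$ with probability $0.98$, however small $\alpha$ is. Hence $S_1\ge c\bar d$. For bounded $\bar d$ this holds because $S_1\ge1$.

Finally, take two quadratic components whose curvatures along $e_1$ are $\lambda$ and $1$, and start on that axis with $g>0$. Then $y=x-x^*\le2g$, and $X_j\ge g$ for all $j$. With probability $8^{-S_1}$, the last three samples of every chain have curvature $\lambda$. In that case
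$$\hat y\ge g\sum_{k=0}^3(1-\lambda)^k>3g\ge\tfrac32y,$$
and halving fails. So $8^{-S_1}\le\delta$. ∎

## 5 A Lower Bound for All Estimators

Lemma 3.2 reaches relative error $1/2$ with $S_1S_2=O(\kappa(\bar d+\ln(1/\delta)))$ samples. We now show that no estimator does better. The main step uses Assouad's method [Tsy09].

**Theorem 5.1.** *Let $\kappa\ge1600$ and $0<\delta\le1/4$. A randomized estimator receives a vector $g$ and $S$ independent uniform samples from an unknown finite list of matrices of the form $\lambda I+vv^\top\preceq I$, whose mean is $H$. Suppose that, for every list and every $g$, its output satisfies $\|\hat y-H^{-1}g\|\le\frac12\|H^{-1}g\|$ with probability at least $1-\delta$. Then*
$$S\ge c\,\kappa\big(\bar d+\ln(1/\delta)\big).$$

*Proof.* We begin with the dependence on $\delta$. Let $g=e_1$. In one list, all matrices equal $\lambda I$. In another, a fraction $p\in[4\lambda,5\lambda]$ of them equal $\lambda I+(1-\lambda)e_1e_1^\top$ instead. A correct answer has first coordinate at least $\kappa/2$ for the first list and less than $\kappa/2$ for the second. Under the second list, all samples equal $\lambda I$ with probability $(1-p)^S$. Hence
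$$\delta\ge\tfrac34(1-p)^S\ge\tfrac34e^{-10S/\kappa},$$
so $S\ge c\kappa\ln(1/\delta)$. This also settles the case $d=1$.

For $d\ge2$, let $n=\min\{d-1,\lfloor\kappa/4\rfloor\}$ and work in $\mathbb R^{n+1}$. Choose a rational $\gamma>0$ with $324\lambda\le n\gamma^2\le400\lambda$; then $\gamma\le1/2$. Draw $\tau$ uniformly from $\{\pm1\}^n$. Let
$$v=(\tfrac12,\sqrt\lambda\,\sigma),$$
where the $\sigma_k$ are independent signs with means $\gamma\tau_k$. All probabilities are rational, so this distribution is uniform on a finite list. The mean of $\lambda I+vv^\top$ is
$$H=\begin{pmatrix}\lambda+\frac14&\frac12\sqrt\lambda\,\gamma\tau^\top\\[2pt]\frac12\sqrt\lambda\,\gamma\tau&\lambda\big((2-\gamma^2)I+\gamma^2\tau\tau^\top\big)\end{pmatrix}.$$
Put
$$y=(1,-\beta\tau),\qquad\beta=\frac\gamma{2\sqrt\lambda\,(2+(n-1)\gamma^2)}.$$
The last $n$ coordinates of $g=Hy$ vanish, and the first does not depend on $\tau$. So $g$ reveals nothing about $\tau$. Moreover $n\beta^2\ge9$, which gives $\frac14\|y\|^2\le\frac5{18}n\beta^2$.

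Guess each $\tau_k$ from the sign of the corresponding coordinate of $-\hat y$. Each wrong guess adds at least $\beta^2$ to $\|\hat y-y\|^2$. A correct output therefore makes at most $5n/18$ wrong guesses.

Flipping one $\tau_k$ changes the law of the samples by Kullback–Leibler divergence at most $3S\gamma^2$. Suppose $S\gamma^2\le1/4000$. By Pinsker's inequality, each guess is then wrong with probability at least $0.49$. So the estimator fails with probability at least
$$\frac{0.49-5/18}{13/18}>\frac14.$$
Hence $S>1/(4000\gamma^2)\ge c\kappa\bar d$. ∎

## 6 A Constant Number of Repetitions

### 6.1 Two Repetitions Suffice

**Theorem 6.1.** *Let $f\in\mathcal F(d,\kappa,M)$, $\ 2\le S_1\le\kappa$, $\ S_2\ge2\kappa\ln(4\kappa)$ and $0<\delta<1$. Suppose*
$$\|x_1-x^*\|\le\sqrt{\frac{\delta S_1}\kappa}\cdot\frac1{60\kappa M}.$$
*Then, with probability at least $1-\delta$, we have $\|x_t-x^*\|\le0.84^{\,t-2}/(20\kappa M)$ for all $t\ge2$.*

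For $d\ge\kappa$ and constant $\delta\le1/2$, Theorem 4.1 shows that this radius is optimal up to a constant. Taking $S_1=2$ gives the conjectured running time for GLMs, namely $O((m+\kappa\log\kappa)d\log(1/\varepsilon))$ as $\varepsilon\to0$. A linearly convergent first-order method reaches the smaller ball with $O(\log(\kappa/\delta))$ additional halvings.

**Lemma 6.2.** *If every sampled Hessian is at most $\eta I$, where $\eta\le1$, then*
$$\big(\mathbf E\|\hat y-y\|_H^2\big)^{1/2}\le\left(\sqrt{\frac{\eta-\lambda}{(2-\eta)S_1}}+\sqrt\kappa\,e^{-S_2/(2\kappa)}\right)\|y\|_H.$$

*Proof of Theorem 6.1.* With $\eta=1$, the factor in Lemma 6.2 is at most
$$\beta=\sqrt{(1-\lambda)/S_1}+\sqrt\lambda/4.$$
By Cauchy–Schwarz, $\beta\le(1/2+1/16)^{1/2}=3/4$. Since $S_1\le\kappa$, also $\beta\le5/(4\sqrt{S_1})$.

Let $\|\cdot\|_*$ be the norm given by $\nabla^2f(x^*)$, so that $\|v\|_*\le\|v\|\le\sqrt\kappa\|v\|_*$. Write $u=x-x^*$ and suppose $\|u\|\le1/(20\kappa M)$. Then $\|\cdot\|_H$ and $\|\cdot\|_*$ agree within a factor $\sqrt{1.05}$. By (2), $\|u-y\|_H\le\frac12\sqrt\kappa M\|u\|^2$. Since $u^+=(u-y)+(y-\hat y)$, we get
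$$(\mathbf E\|u^+\|_*^2)^{1/2}\le1.05\big(\beta\|u\|_*+\sqrt\kappa M\|u\|^2\big).\tag{10}$$

Let $\rho=1/(20\kappa^{3/2}M)$. The hypothesis says that $\|u_1\|\le\frac13\sqrt{\delta S_1}\,\rho$. Substituting this in (10) gives $\mathbf E\|u_2\|_*^2\le\delta\rho^2$.

Whenever $\|u\|_*\le\rho$, inequality (10) applies, and its right side is at most $1.05(\frac34+\frac1{20})\|u\|_*=0.84\|u\|_*$. So the process $0.84^{-2(t-2)}\|u_t\|_*^2$ for $t\ge2$, stopped when it first exceeds $\rho^2$, is a nonnegative supermartingale. It ever exceeds $\rho^2$ with probability at most $\delta$. Otherwise $\|u_t\|\le0.84^{\,t-2}\sqrt\kappa\,\rho$ for all $t\ge2$. ∎

*Proof of Lemma 6.2.* The second term comes from (5), since $\|R_j\|_H\le\|R_j\|$ and $\|y\|\le\sqrt\kappa\|y\|_H$.

For the first term, let $\Sigma=\mathbf E\xi_1\xi_1^\top$ and $P_j=\mathbf EN_jN_j^\top$. The vector $N_j$ has mean zero and is independent of $H_{j+1}$, so
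$$P_{j+1}=\mathbf E[(I-H_1)P_j(I-H_1)]+\Sigma.$$
This map is monotone and $P_0=0$, so $P_{j+1}\succeq P_j$. Taking traces and using $\mathbf EH_1^2\preceq\eta H$ gives
$$(2-\eta)\operatorname{tr}(HP_j)\le\operatorname{tr}\Sigma=\mathbf E\|H_1y\|^2-\|Hy\|^2\le(\eta-\lambda)\|y\|_H^2.$$
Averaging $S_1$ independent copies of $N_{S_2}$ divides its covariance by $S_1$. ∎

### 6.2 One Repetition Does Not

**Theorem 6.3.** *Let $\kappa=d\ge100$, and let $f$ be the average of $\frac12\langle v,x\rangle^2$ over the unit vectors $v=\sigma/\sqrt d$ with $\sigma\in\mathcal D_d$. Let $S_1=1$ and $S_2\ge2\kappa\ln(4\kappa)$. From every $x_1\ne0$, with probability at least $0.9$,*
$$f(x_t)\ge\tfrac12f(x_1)\qquad\text{for all }t\le\kappa/10^4.$$

Here $f(x)=\|x\|^2/(2d)$, so $f\in\mathcal F(d,\kappa,M)$ for every $M$, and no warm start helps. The order $\kappa$ is tight: for $S_2\ge3\kappa\ln(4\kappa)$, Lemma 6.2 shows that $O(\kappa)$ steps halve the expected error on any quadratic in the class. The proof uses the following lemma, proved in Appendix A.2.

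**Lemma 6.4.** *In the setting of Theorem 6.3, for every $x\ne0$, the ratio $f(x^+)/f(x)$ has mean in $[1-3/d,\,1]$ and variance at most $100/d$.*

*Proof of Theorem 6.3.* Stop the process $f(x_t)/f(x_1)$ when it first leaves $[1/2,3/2]$. By Lemma 6.4, its increments have conditional mean at most $4.5/d$ in absolute value and conditional variance at most $225/d$. Over $d/10^4$ steps, the drift is below $0.001$ and the martingale part has variance at most $0.0225$. By Kolmogorov's maximal inequality, the process leaves the interval with probability at most $0.0225/0.499^2<0.1$. ∎

## A Remaining Proofs

### A.1 Proof of Lemma 3.4

Let $h_j=(\kappa^2+\|N_j\|^2)^{1/2}$ and $W_j=e^{(h_j-\kappa)/32}$. We have $h_j-\kappa\ge\|N_j\|^2/(2\kappa+\|N_j\|)\ge\psi/3$, so it suffices to prove $\mathbf EW_j\le14$.

Condition on $N_{j-1}=v$, and write $h=h_{j-1}$ and $A=v^\top H_jv$. By (3) and (4), $\|\xi_j-H_jv\|^2\le3+\frac32A$. Hence
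$$\|N_j\|^2-\|v\|^2\le-\tfrac12A+2\langle v,\xi_j\rangle+3.$$
Concavity of the square root and the inequality $ab\le(a^2+b^2)/2$ give
$$\frac{W_j}{W_{j-1}}\le e^{3/(64\kappa)}\cdot\frac12\Big(e^{-A/(64h)}+e^{\langle v,\xi_j\rangle/(16h)}\Big).$$

Let $u=\|v\|^2/(64h)$ and $\rho=v^\top Hv/\|v\|^2\ge1/\kappa$, taking $\rho=1$ if $v=0$. Since $0\le A\le\|v\|^2$, convexity gives
$$\mathbf Ee^{-A/(64h)}\le1-\rho(1-e^{-u})\le1-\tfrac\rho2\min\{1,u\}.$$
By (4) and the bound $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbf Ee^{\langle v,\xi_j\rangle/(16h)}\le1+\frac{\rho\|v\|^2}{256h^2}\le1+\tfrac\rho4\min\{1,u\}.$$
With $\theta=1/(64\kappa)$, we conclude that
$$\mathbf E[W_j\mid v]\le e^{\theta(3-8\min\{1,u\})}\,W_{j-1}.$$

If $u<1$, then $\ln W_{j-1}\le2u<2$. So in all cases
$$\mathbf EW_j\le e^{-5\theta}\,\mathbf EW_{j-1}+e^2(e^{3\theta}-e^{-5\theta}).$$
The fixed point of this recursion is $e^2(e^{8\theta}-1)/(e^{5\theta}-1)\le\frac85e^{2+1/8}<14$, and $W_0=1$. ∎

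### A.2 Proof of Lemma 6.4

Scale so that $y=x$ is a unit vector; then $g=y/d$. Put
$$Y_j=X_j-y,\qquad G_j=\langle Y_j,y\rangle,\qquad U_j=\|Y_j\|^2-1,\qquad\rho=1-1/d.$$
The ratio in question is $1+U_{S_2}$. Initially $G_0=-\rho$ and $U_0=\rho^2-1$.

Let $v$ be the $j$th sampled vector. Then $Y_j-y/d=Y_{j-1}-v\langle v,Y_{j-1}+y\rangle$. The right side is $Y_{j-1}$ with its component along $v$ replaced by $-\langle v,y\rangle$. Taking the inner product with $y$ and the squared norm, we get
$$G_j=\rho G_{j-1}+\mu_j,\qquad U_j=\rho U_{j-1}+\tfrac2dG_j-d^{-2}+\mu'_j.$$
Here $\mu_j$ and $\mu'_j$ are the martingale differences obtained by centering $-\langle v,y\rangle\langle v,X_{j-1}\rangle$ and $\langle v,y\rangle^2-\langle v,Y_{j-1}\rangle^2$. The fourth moment bound gives
$$\mathbf E\mu_j^2\le\frac{3\,\mathbf E\|X_{j-1}\|^2}{d^2},\qquad\mathbf E(\mu'_j)^2\le\frac{3(1+\mathbf E\|Y_{j-1}\|^4)}{d^2}.$$

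Solving for the means, $\mathbf EG_j=-\rho^{j+1}$ and
$$\mathbf EU_j=-\rho^j(1-\rho^2)-\frac{2j}d\rho^{j+1}-\frac{1-\rho^j}d\le0.$$
For $j\ge2d\ln(4d)$, each of the three terms is at most $1/d$ in absolute value. This proves the claim about the mean.

Since $\mathbf EU_j\le0$, we have $\mathbf E\|X_j\|^2\le4$, and hence $\operatorname{Var}G_j\le12/d$. Suppose inductively that $\operatorname{Var}U_i\le100/d\le1$ for all $i<j$. Then $\mathbf E\|Y_i\|^4\le2$ for these $i$. Unrolling the recursion and applying the triangle inequality in $L^2$ gives
$$(\operatorname{Var}U_j)^{1/2}\le\frac3{\sqrt d}+2\sqrt{\frac{12}d}\le\frac{10}{\sqrt d}.$$
This completes the induction. ∎
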